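# THE EXACT ORDER OF THE EXCESS RISK OF RECURRENT NEURAL NETWORKS ON NORMALIZED FINANCIAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis bounds the excess risk of ReLU recurrent neural networks (RNNs) that predict price direction from min-max normalized open-high-low-close (OHLC) windows. For width $m$, window length $\tau$ and sample size $n$, its cross-entropy bound has an $m^{-2}$ term, an $n^{-1/2}$ term, and a normalization term that need not vanish. In the same model, we prove that the approximation error has exact order $m^{-4}+\tau^{-1}$ whenever the latest bar carries signal. No function of the normalized window beats $\tau^{-1}$, and no width-$m$ RNN beats $m^{-4}$. We then prove a fast-rate bound for empirical risk minimization (ERM) over the full norm-bounded class, which gives total excess risk $\tilde O(n^{-2/5})$ after the output is clipped. ERM over an explicit weight-tied class attains $m^{-4}+\tau^{-1}+n^{-1}$, which matches the lower bound up to constants for $n\ge\tau$.

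## 1 INTRODUCTION

Price windows are usually normalized before an RNN sees them. This hides the scale of recent returns, on which the probability of a rise depends. The paper *Risk Analysis of Recurrent Neural Networks for Financial Time Series* (Anonymous, 2026) studies this effect when opens and closes follow an order-$p$ vector autoregression and highs and lows come from Brownian bridges (VAR-BB). For binary cross-entropy (BCE), its main result (Thm 4.13 and Cor 4.14) bounds the excess risk of ERM by

$$\frac{B_s^2}{\sigma^2(m-2p-2)^2}+\frac{\mathbb E\Gamma_\tau^2}{2\sigma^2}+m\sqrt{\frac{\tau+\log n}{n}},\tag{1}$$

up to constants and norm-dependent factors. Here $B_s$ grows with the mean window range, and $\Gamma_\tau$ is the error made by replacing the range with its mean.

The bound (1) does not give consistency. For a driftless process with nonzero signal, its middle term is bounded away from zero uniformly in $\tau$ (Appendix A.9). Its other two terms cannot sum to less than order $n^{-1/3}$. No lower bound accompanies it.

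We determine the true cost of width and normalization. The main observation is that the hidden scale can be estimated from the normalized window, because the average normalized bar height is nearly inversely proportional to the window range. One recurrent unit can compute this average. The network must then divide by it and apply a nonlinear link, although the latest bar passes through only one layer. A discretized Legendre transform does both with $O(m)$ units and error $O(m^{-2})$.

We make three contributions.

- **Exact approximation order.** The approximation error is $\Theta(m^{-4}+\tau^{-1})$, and recurrent spectral norm one suffices. The lower bound holds for each fixed process in which the latest bar carries signal, and for arbitrary weights.
- **A vanishing bound for the same learner.** For ERM over the full class with recurrent norm at most one, the terms of (1) become $m^{-4}$, $\tau^{-1}$ and $\tilde O(m^2\tau/n)$. The fitted score is clipped, which leaves its classifier unchanged.
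- **An optimal learner.** ERM over a weight-tied class has excess risk $\Theta(m^{-4}+\tau^{-1})$ when $n\ge\tau$, with no clipping and no logarithmic loss.

## 2 RELATED WORK

### 2.1 Approximation Theory for RNNs

Jiao et al. (2024) obtain nearly optimal rates for deep RNNs on Hölder classes, with exponents that deteriorate as the window grows. Abadie et al. (2026) and Huang et al. (2026) feed the input once and gain accuracy from running time. Here no time remains after the last input.

Our construction is related to parameterized max-affine networks (Kim & Kim, 2022) and to the use of Legendre transforms on convex-concave decompositions (Perrett et al., 2023). Our width lower bound adapts the counting of affine pieces in Yarotsky (2017) and Safran & Shamir (2017).

### 2.2 Generalization and Risk Bounds for RNNs

Norm-based covering bounds for RNNs appear in Chen et al. (2020). Fast rates are known under a Bernstein condition (Cheng et al., 2025) and for square loss (Jiao et al., 2024; Cai et al., 2026). These results do not bound the loss relative to a predictor that sees the unnormalized history.

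Our estimation proof combines the exponential-moment method for likelihoods (Zhang, 2006) with blocking (Yu, 1994). As in Ziemann & Tu (2022), a martingale handles the noise, and mixing is used only for a lower tail.

### 2.3 Financial Time Series and OHLC Sequences

The model and the shift register that stores recent prices come from Anonymous (2026). Estimating volatility from bar heights goes back to Parkinson (1980), and Meilijson (2008) discusses the Cramér–Rao bound for OHLC data. Ennadir et al. (2026) study how normalization affects the expressivity of Transformers. Zhou et al. (2025) prove a gap of order $1/\tau$ for linear self-attention on autoregressions. Their gap comes from the architecture, whereas ours holds for every predictor.

## 3 PRELIMINARY

**Problem Settings.** A bar is a vector $X_t=(O_t,H_t,L_t,C_t)$ of log prices. The label is $Y_t=\mathbf 1\{C_{t+1}\ge C_t\}$.

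**Normalized Input.** Let $d_t$ be the highest high minus the lowest low among bars $t-\tau+1,\dots,t$, and let $d_0=\mathbb Ed_t$ denote its mean. Subtracting that low and dividing by $d_t$ gives $\widetilde X_t=(\tilde x_1,\dots,\tilde x_\tau)\in[0,1]^{4\tau}$. The sample is $(\widetilde X_t,Y_t)_{t=1}^n$. Throughout, $\tau\ge\max\{p+1,3\}$ and $n\ge3$.

**Data-Generating Process.** The returns $r_t=(O_t-C_{t-1},\,C_t-O_t)^\top$ form the stationary solution of

$$\boldsymbol Br_t=\boldsymbol\mu+\sum_{i=1}^p\boldsymbol\Phi_ir_{t-i}+\boldsymbol\varepsilon_t .$$

The innovations are i.i.d. centered nondegenerate Gaussians, and $\det(\boldsymbol B-\sum_i\boldsymbol\Phi_iu^i)\ne0$ for complex $|u|\le1$. The high and low are the extremes of $O_t+u(C_t-O_t)+\sigma_b\xi_t(u)$ over $u\in[0,1]$. Here $\sigma_b>0$, and the $\xi_t$ are i.i.d. standard Brownian bridges independent of the returns.

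We use two standard properties of this process. Its spectral density is bounded above and below, so the covariance of any finite stretch of returns has eigenvalues in a fixed interval $[c,C]\subset(0,\infty)$. Also, $(r_t,\xi_t)$ is β-mixing with $\beta(k)\le C\rho^k$ for some $\rho<1$ (Mokkadem, 1988).

Let $\mathcal G_t$ be generated by the returns and bridges up to time $t$, and put $\mathbf r_t=(r_t,\dots,r_{t-p+1})\in\mathbb R^{2p}$. Given $\mathcal G_t$, the increment $C_{t+1}-C_t$ is $N(s_t,\sigma^2)$ with $s_t$ affine in $\mathbf r_t$. Writing $\Phi,\varphi$ for the standard normal distribution function and density,

$$\eta_t:=\mathbb P(Y_t=1\mid\mathcal G_t)=\Phi(z_t),\qquad z_t=s_t/\sigma=\alpha+\theta^\top\mathbf r_t .$$

Let $\theta_0\in\mathbb R^2$ be the coefficient of $r_t$. The latest bar carries signal when $\theta_0\ne0$.

**RNN Class.** A width-$m$ RNN computes

$$h_0=0,\qquad h_j=(Wh_{j-1}+U\tilde x_j+b_h)_+\in\mathbb R^m,\qquad f(\widetilde X_t)=v^\top h_\tau+b_o .$$

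We write $[f]_M$ for $f$ clipped to $[-M,M]$.

**Constants and Moments.** Positive constants $c,C$ may change between lines. They depend only on the process and on a radius $D$ introduced below. We write $Z=O_*(\epsilon)$ if $\|Z\|_{L^\nu}\le C\nu^C\epsilon$ for all $\nu\ge1$. By the Minkowski, Hölder and Jensen inequalities, this notation respects sums, products, averages and conditional expectations, under any dependence. We use three facts.

- **(T)** If $Z=O_*(\epsilon)$, then $|Z|\le C\log^C(e/\delta)\,\epsilon$ with probability at least $1-\delta$ (Markov's inequality with $\nu=\log(e/\delta)$).
- **(G)** An $\epsilon$-Lipschitz function of a standard Gaussian vector differs from its mean by $O_*(\epsilon)$ (Gaussian concentration).
- **(B)** A sum of $n$ martingale differences that are uniformly $O_*(\epsilon)$ is $O_*(\sqrt n\,\epsilon)$ (Burkholder's inequality).

## 4 SHARP RISK ANALYSIS OF RNN ON VAR-BB

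### 4.1 Excess Risk Decomposition and Learning Settings

The BCE loss is $\ell(a,y)=\log(1+e^a)-ay$. Put $S(a)=1/(1+e^{-a})$ and $\psi=S^{-1}\circ\Phi$, so that the full-history Bayes score is $\psi(z_t)$. Let $K_t(a)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(\eta_t)\,\|\,\mathrm{Ber}(S(a)))$, and abbreviate $K_t(f)=K_t(f(\widetilde X_t))$. The excess risk relative to the full-history Bayes predictor is

$$\mathcal R(f)=\mathbb EK_t(f).$$

For a fitted $f$, the expectation is over an independent copy of the process. We write $\mathcal R^{01}(f)$ for the excess 0–1 risk of $\mathbf 1\{f\ge0\}$.

Pinsker's inequality and $S'\le1/4$ give

$$2(S(a)-\eta_t)^2\le K_t(a)\le\tfrac18(a-\psi(z_t))^2.\tag{2}$$

The excess loss of one observation is

$$u_t(f):=\ell(f(\widetilde X_t),Y_t)-\ell(\psi(z_t),Y_t)=K_t(f)-(Y_t-\eta_t)\big(f(\widetilde X_t)-\psi(z_t)\big).\tag{3}$$

ERM is equivalent to minimizing $\widehat{\mathcal R}(f)=n^{-1}\sum_{t=1}^nu_t(f)$.

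**Assumption 4.1.** *The class $\mathcal F$ consists of all width-$m$ RNNs with $\|W\|_2\le B_W$, $\|U\|_2\le B_U$, $\|v\|_2\le B_v$, $\|b_h\|_2\le B_h$ and $|b_o|\le B_o$.*

**Assumption 4.2.** *$B_W,B_U,B_h\ge1$ and $B_v,B_o\ge(m\tau)^{C_0}$, where $C_0$ is the constant in Prop 4.6.*

We first determine $\epsilon_{\rm app}=\inf_{f\in\mathcal F}\mathcal R(f)$ and then bound the cost of estimation.

### 4.2 Approximation Error

**Thm 4.3 (Exact Approximation Order).**

1. *Under Assumptions 4.1 and 4.2, $\epsilon_{\rm app}\le C(m^{-4}+\tau^{-1})$.*
2. *If $\theta\ne0$, every measurable function $f$ of the normalized window has $\mathcal R(f)\ge c/\tau$.*
3. *If $\theta_0\ne0$, every width-$m$ RNN $f$, with arbitrary weights and with or without clipping, has $\mathcal R(f)\ge c/m^4$.*

The proof is in Appendices A.1–A.5. The upper bound uses two lemmas, of which the first recovers the scale. Put $R_t=H_t-L_t$, $\kappa=\mathbb ER_t$, $\lambda=1-1/\tau$, and

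$$\bar R_t=\frac{\sum_{i=2}^{\tau-1}\lambda^iR_{t-i}}{\sum_{i=2}^{\tau-1}\lambda^i},\qquad V_t=\frac{\bar R_t}{d_t}.$$

Both $V_t$ and $\mathbf r_t/d_t$ are linear functions of the normalized window.

**Lemma 4.4.** *We have $\bar R_t-\kappa=O_*(\tau^{-1/2})$ and $c\sqrt\tau\le d_0\le C\tau$. Each of $1/\bar R_t$, $d_t/d_0$ and $d_0/d_t$ is $O_*(1)$.*

The second lemma approximates $\psi(q/w)$ while passing $q$ through only one layer.

**Lemma 4.5.** *For each $k\ge1$ there are nodes $0=y_0<\dots<y_k=k$ and a function*

$$F_k(q,w)=c_0+\sum_{j=1}^{4k}\pm\Big(c_jq+c_j'+\sum_{i=0}^kc_{ji}(w-y_i)_+\Big)_+,\tag{4}$$

*with coefficients bounded by $Ck^5$, for which the following holds. For $q\in\mathbb R$, $w>0$ and $\Lambda=1+|q|+w+1/w$,*

$$|F_k(q,w)-\psi(q/w)|\le C\Lambda^{14}k^{-2},$$

*and the one-sided derivatives of $F_k$ in $q$ are bounded by $C\Lambda^4$.*

For $m\ge2p+7$, set $k=\lfloor(m-2p-2)/5\rfloor$. For $\vartheta\in\mathbb R^{2p+1}$ and a gain $\gamma>0$, define

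$$f_{\vartheta,\gamma}(\widetilde X_t)=F_k\big(\gamma\,\vartheta^\top(V_t,\mathbf r_t/d_t),\ \gamma V_t\big).\tag{5}$$

This family depends on the process only through $p$. Put $x_t=(1,\mathbf r_t/\kappa)$ and $\vartheta^*=(\alpha,\kappa\theta)$, so that $z_t=\vartheta^{*\top}x_t$. Fix $D>|\vartheta^*|$ and let $\Theta=\{|\vartheta|\le D\}$.

**Prop 4.6.** *Each $f_{\vartheta,\gamma}$ is a width-$m$ RNN with $\|W\|_2,\|U\|_2,\|b_h\|_2\le1$. For $(\vartheta,\gamma)=(\vartheta^*,d_0)$, one can also take $\|v\|_2,|b_o|\le(m\tau)^{C_0}$.*

*If $\gamma$ is any random variable such that $\gamma/d_0$ and $d_0/\gamma$ are $O_*(1)$, then*

$$\Delta_t:=\sup_{\vartheta\in\Theta}|f_{\vartheta,\gamma}(\widetilde X_t)-\psi(\vartheta^\top x_t)|=O_*(m^{-2}+\tau^{-1/2}),$$

*and $\vartheta\mapsto f_{\vartheta,\gamma}(\widetilde X_t)$ has Lipschitz constant $O_*(1)$ on $\Theta$.*

### 4.3 Estimation Error

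Let $b_\tau=\sum_{i=0}^{\tau-1}B_W^i$, $\bar B=2+B_W+B_U+B_v+B_h+B_o$, and

$$\mathcal E(\delta)=\frac{\big(\tau+\log(n/\delta)\big)\big(m^2\log(n\bar Bb_\tau)+\log(1/\delta)\big)}{n}.$$

**Thm 4.7.** *Under Assumption 4.1, fix $M\ge\log n$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathcal R([f]_M)\le8e\,\widehat{\mathcal R}(f)+CM\mathcal E(\delta).$$

The proof is in Appendix A.6. The norms enter only through a logarithm. In particular, when $B_W>1$, the exponential factor $B_W^\tau$ hidden in (1) is replaced by $\tau\log B_W$. If $M\ge\sup_{\mathcal F}\|f\|_\infty$, the clipping has no effect.

The factor $\tau$ in $\mathcal E$ comes from the overlap of windows, and tying the weights removes it. Set $\hat\gamma=1/V_1$, which is computed from the first training window. The *tied ERM* is $\hat f_{\rm tied}=f_{\hat\vartheta,\hat\gamma}$, where $\hat\vartheta$ minimizes the empirical BCE loss of $f_{\vartheta,\hat\gamma}$ over $\Theta$.

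**Thm 4.8.** *If $m\ge2p+7$, then $|\hat\vartheta-\vartheta^*|^2=O_*(m^{-4}+\tau^{-1}+n^{-1})$.*

The proof is in Appendix A.7.

### 4.4 Excess Risk and Statistical Tradeoffs

**Thm 4.9 (Main Theorem).**

1. *Under Assumptions 4.1 and 4.2, let $\hat f$ be any BCE empirical risk minimizer over $\mathcal F$. Fix $M\ge\log n$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathcal R([\hat f]_M)\le C\log^C(e/\delta)\Big(\frac1{m^4}+\frac1\tau\Big)+CM\mathcal E(\delta).$$
2. *If $m\ge2p+7$, then*
$$\mathbb E\,\mathcal R(\hat f_{\rm tied})\le C\Big(\frac1{m^4}+\frac1\tau+\frac1n\Big).$$
*The same bound, multiplied by $\log^C(e/\delta)$, holds for $\mathcal R(\hat f_{\rm tied})$ with probability at least $1-\delta$.*
3. *If $\theta_0\ne0$, every width-$m$ RNN, however it is trained or clipped, has excess risk at least $c(m^{-4}+\tau^{-1})$. Hence part 2 is optimal up to a constant whenever $n\ge\min\{\tau,m^4\}$.*

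**Cor 4.10 (Rates in the Sample Size).** *Suppose $\theta\ne0$. Then $\mathcal R^{01}(f)\le C\mathcal R(f)^{2/3}$ for every $f$. At any fixed confidence level the following rates hold. In the first row, $B_W=B_U=B_h=1$, $B_v=B_o=(m\tau)^{C_0}$ and $M=\log n$.*

| Learner | $m$ | $\tau$ | BCE excess risk | 0–1 excess risk |
|---|---|---|---|---|
| ERM over $\mathcal F$, clipped | $\asymp n^{1/10}$ | $\asymp n^{2/5}$ | $O(n^{-2/5}\log^2n)$ | $O(n^{-4/15}\log^{4/3}n)$ |
| Tied ERM | $\asymp n^{1/4}$ | $\asymp n$ | $O(n^{-1})$ | $O(n^{-2/3})$ |

Both statements are proved in Appendix A.8. They have three consequences.

**Network Capacity.** When $\theta_0\ne0$, width of order $\tau^{1/4}$ is necessary and sufficient to match the best function of the normalized window up to a constant.

**Available History.** The Bayes predictor uses only $p$ lags of returns. After normalization, excess risk $\epsilon$ nevertheless requires a window of length at least $c/\epsilon$, because the older bars supply the scale.

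**Drift and Persistence.** The exponents are the same for every drift and every stable autoregression with $\theta_0\ne0$. The growth of $B_s$ with $\tau$ in (1) therefore does not reflect a real increase in approximation error.

## 5 CONCLUSION

In the VAR-BB model, normalization costs order $1/\tau$ and finite width costs order $m^{-4}$. A trained RNN attains both orders at once.

The results have limits. They concern BCE training rather than general surrogate losses, and we have not made the dependence of the constants on the process explicit. The construction uses a readout norm polynomial in $m\tau$. Finally, we do not know whether the term $m^2\tau/n$ is necessary for ERM over the full class.

## REFERENCES

V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.

Anonymous. Risk analysis of recurrent neural networks for financial time series. Submission to ICLR 2027, 2026.

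J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

Y. Cai, L. Li, F. Huang, G. Li. ParaRNN: An interpretable and parallelizable recurrent neural network for time-dependent data. arXiv:2605.02692, 2026.

M. Chen, X. Li, T. Zhao. On generalization bounds of a family of recurrent neural networks. *AISTATS*, 2020.

X. Cheng, K. Huang, S. Ma. Generalization and risk bounds for recurrent neural networks. *Neurocomputing* 616, 2025.

S. Ennadir, T. Wang, O. Smirnov, S. Asadi, L. Cao. Be wary of your time series preprocessing. arXiv:2602.17568, 2026.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

L. Huang, L. Pang, C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

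Y. Jiao, Y. Wang, B. Yan. Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577, 2024.

J. Kim, Y. Kim. Parameterized convex universal approximators for decision-making problems. arXiv:2201.06298, 2022.

I. Meilijson. The Garman–Klass volatility estimator revisited. arXiv:0807.3492, 2008.

A. Mokkadem. Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29, 1988.

M. Parkinson. The extreme value method for estimating the variance of the rate of return. *J. Business* 53, 1980.

A. Perrett, D. Wood, G. Brown. A max-affine spline approximation of neural networks using the Legendre transform of a convex-concave representation. arXiv:2307.09602, 2023.

I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

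B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why do Transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

I. Ziemann, S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

## A PROOFS OF SECTION 4

### A.1 Proof of Lemma 4.4

*Concentration.* Write the returns in the window as an affine image of a standard Gaussian vector, with linear part of norm at most $C$. Expand each bridge in integrated Haar functions with independent standard Gaussian coefficients. By Cauchy–Schwarz, changing these coefficients by a vector $h$ changes the bridge by at most $|h|$ in supremum norm.

Now perturb each return $r_j$ by $g_j$ and the coefficients of $\xi_j$ by $h_j$. Then $R_j$ changes by at most $C(|g_j|+|h_j|)$, and $d_t$ changes by at most $C\sum_j(|g_j|+|h_j|)$. Since $\lambda^{\tau-1}\ge1/e$, the weights in $\bar R_t$ are at most $C/\tau$. So $\bar R_t$ is $C\tau^{-1/2}$-Lipschitz and $d_t$ is $C\sqrt\tau$-Lipschitz. Applying (G) to truncated expansions and passing to the limit gives

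$$\bar R_t-\kappa=O_*(\tau^{-1/2}),\qquad d_t-d_0=O_*(\sqrt\tau).\tag{6}$$

*Small values.* Suppose each coordinate of a Gaussian vector in $\mathbb R^N$ has conditional variance at least $s^2$ given the preceding ones. Then the vector lies in $[-x,x]^N$ with probability at most $(x/s)^N$. We apply this twice.

First, condition on $r_t$ and take the intraperiod path, minus $O_t$, at the times $i/(2N)$ for $1\le i\le N$. The conditional variances are at least $\sigma_b^2/(4N)$, so $\mathbb P(R_t\le x)\le(C\sqrt Nx)^N$.

Second, for $N\le\tau$, take $N$ disjoint blocks of $\lfloor\tau/N\rfloor$ bars in the window, and in each block subtract the first open from the last close. These differences are bounded by $d_t$ in modulus. They are sums over disjoint sets of return coordinates, so their covariance is at least $(c\tau/N)I$. Hence $\mathbb P(d_t\le x\sqrt\tau)\le(C\sqrt Nx)^N$. For $N>\tau$, use $d_t\ge R_t$ instead.

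Thus both $Z=R_t$ and $Z=d_t/\sqrt\tau$ satisfy $\mathbb P(Z\le x)\le(CNx)^N$ for every $N\ge1$. Integrating this with $N=\lceil2\nu\rceil$ gives $\|1/Z\|_{L^\nu}\le C\nu$.

By convexity, $1/\bar R_t$ is at most the weighted average of the $1/R_{t-i}$, so it is $O_*(1)$. Jensen's inequality gives $d_0\ge c\sqrt\tau$, and $d_t\le\sum_j(|r_j|+R_j)$ gives $d_0\le C\tau$. Finally, by (6), both $d_t/d_0\le1+|d_t-d_0|/d_0$ and $d_0/d_t\le1+|d_t-d_0|/d_t$ are $O_*(1)$. □

### A.2 Proof of Lemma 4.5

For a standard normal $Z$, we have $(\log\Phi)''(z)=\mathrm{Var}(Z\mid Z\le z)-1\ge-1$. This quantity is also nonpositive, by log-concavity. Since $\psi(z)=\log\Phi(z)-\log\Phi(-z)$, it follows that $|\psi''|\le1$. So $\psi$ is the difference of $\psi(z)+z^2$ and $z^2$, and both have second derivative in $[1,3]$. It suffices to treat one such function $g$ using $2k$ outer units.

The Legendre transform $g^*$ satisfies $0<(g^*)''\le1$, and

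$$g(q/w)=\max_y\{yq-g^*(yw)\},\qquad\text{with maximizer } y^*=g'(q/w)/w .$$

*Construction.* Let $y_j=j/(k+1-|j|)$ for $|j|\le k$. For $0\le j<k$,

$$\frac1k\le y_{j+1}-y_j=\frac{k+1}{(k-j)(k+1-j)}\le\frac{2(1+y_j)^2}{k}.\tag{7}$$

Let $I_y(w)$ interpolate $w\mapsto g^*(yw)$ linearly at $y_0,\dots,y_k$, and let it be constant for $w\ge k$. For $|y|\le k$, it is a constant plus a linear combination of the $(w-y_i)_+$, with coefficients at most $Ck^5$. Set

$$l_j=y_jq-I_{y_j}(w),\qquad G(q,w)=\max_{|j|\le k}l_j .$$

For fixed $w$, the map $y\mapsto I_y(w)$ is a convex combination of the convex functions $y\mapsto g^*(yy_i)$. The $l_j$ are therefore ordered samples of a concave function, so they first increase and then decrease. Telescoping gives

$$G=l_0+\sum_{j=0}^{k-1}\big[(l_{j+1}-l_j)_++(l_{-j-1}-l_{-j})_+\big],\qquad l_0=-g^*(0).$$

This has the form (4) with $2k$ outer units.

*Size and slope.* For $w\le k$, convexity in $w$ gives $I_y(w)\ge g^*(yw)$, so $G\le g(q/w)$. For $w>k$, we have $G\le g(q/k)$. In both cases $G\ge l_0$, so $|G|\le C\Lambda^4$. Since $G$ is convex in $q$, comparing its values at $q$ and $q\pm1$ bounds its one-sided derivatives by $C\Lambda^4$.

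*Error.* Note that $|y^*|\le C\Lambda^3$. Suppose first that $w\le k$ and $|y^*|\le k$. Let $y_j$ be the node nearest to $y^*$ among those between $0$ and $y^*$. Taylor's formula at $y^*$, the error bound for linear interpolation, and (7) give

$$0\le g(q/w)-G\le\frac{w^2}{2}(y_j-y^*)^2+\frac{y_j^2}{8}\Big(\frac{2(1+w)^2}{k}\Big)^2\le\frac{C\Lambda^{14}}{k^2}.$$

Otherwise $k\le C\Lambda^3$, and the error is at most $C\Lambda^4\le C\Lambda^{10}/k^2$. □

### A.3 Proof of Prop 4.6 and Thm 4.3(1)

*The network.* Index the normalized bars by $j=1,\dots,\tau$. Let $q$ and $w$ be the two arguments in (5). We use three groups of units.

1. At step $j$, the first group holds $\lambda^i\widetilde O_{j-i}$ and $\lambda^i\widetilde C_{j-i}$ for $0\le i<p$, with zeros before the window starts. It also holds $A_j=\lambda A_{j-1}+\widetilde H_j-\widetilde L_j$. These $2p+1$ values are nonnegative, so the ReLU does not alter them. The recurrent block of this group has norm $\lambda$.
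2. The value $w=\gamma V_t$ is a fixed multiple of $A_{\tau-2}$. The second group has $k+1$ units, which hold $(w-y_i)_+$ at step $\tau-1$. The unit with $i=0$ holds $w$ itself.
3. The value $q=\vartheta^\top(w,\gamma\mathbf r_t/d_t)$ is linear in $h_{\tau-1}$ and $\tilde x_\tau$. The third group has $4k$ units, which hold the outer ReLUs of (4) at step $\tau$.

The readout sums the third group with the signs in (4). The construction uses $5k+2p+2\le m$ units, and any remaining units are set to zero.

*Norms.* Let $N\ge1$ bound the Frobenius norms of all these parameters, and put $\epsilon=1/(\tau N)$. By positive homogeneity, we may multiply the states of group $i$ by $\epsilon^i$ and the readout by $\epsilon^{-3}$ without changing the output.

The recurrent block of the first group is unchanged. Every other recurrent weight leads from an earlier group to a later one, so it is multiplied by at most $\epsilon$. The same is true of the input weights and hidden biases. Hence $\|W\|_2\le\lambda+1/\tau=1$ and $\|U\|_2,\|b_h\|_2\le1$.

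For $(\vartheta^*,d_0)$, the bounds $d_0\le C\tau$ and $\lambda^{-p}\le e$ allow $N\le(m\tau)^C$. This gives the constant $C_0$.

*Accuracy.* We have

$$w=\frac{\gamma}{d_0}\cdot\frac{d_0}{d_t}\cdot\bar R_t,\qquad \frac qw=\vartheta^\top(1,\mathbf r_t/\bar R_t).$$

By Lemma 4.4, $\sup_\Theta\Lambda=O_*(1)$ and

$$\sup_\Theta|q/w-\vartheta^\top x_t|\le\frac{D|\mathbf r_t|\,|\bar R_t-\kappa|}{\kappa\bar R_t}=O_*(\tau^{-1/2}).$$

Lemma 4.5, together with $k\ge cm$ and $|\psi'(z)|\le C(1+|z|)$, now gives the bound on $\Delta_t$. The Lipschitz claim follows from the slope bound in Lemma 4.5 and $|\nabla_\vartheta q|=O_*(1)$.

Finally, let $f^\circ=f_{\vartheta^*,d_0}$ if $m\ge2p+7$, and let $f^\circ=0$ otherwise. In both cases $f^\circ\in\mathcal F$ and

$$f^\circ(\widetilde X_t)-\psi(z_t)=O_*(m^{-2}+\tau^{-1/2}).\tag{8}$$

Thm 4.3(1) follows from (2). □

### A.4 Proof of Thm 4.3(2)

We first show that the high and low of one bar carry bounded information about the scale. Let $\pi_T(h,l\mid x)$ be the joint density of the maximum and minimum of $u\mapsto ux+\sqrt T\xi(u)$. Its domain, $h>\max(0,x)$ and $l<\min(0,x)$, does not depend on $T$.

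**Lemma A.1.** *For $T,T'\in[\sigma_b^2,4\sigma_b^2]$,*

$$\iint\big(\sqrt{\pi_T}-\sqrt{\pi_{T'}}\big)^2\,dh\,dl\le C(1+|x|)^7(T-T')^2 .$$

*Proof.* Put $R=h-l\ge|x|$, and let $\varphi_T$ be the $N(0,T)$ density. The transition density from $0$ to $x$ of Brownian motion killed outside $(l,h)$ has two classical expansions (Feller, 1971, X.5 and XIX.5):

$$\begin{aligned}\Psi_T&=\sum_{j\in\mathbb Z}\big[\varphi_T(x+2jR)-\varphi_T(x-2h+2jR)\big]\\&=\frac2R\sum_{j\ge1}e^{-j^2\pi^2T/(2R^2)}\sin\frac{-j\pi l}{R}\,\sin\frac{j\pi(x-l)}{R}.\end{aligned}$$

We have $\pi_T=-\partial_h\partial_l\Psi_T/\varphi_T(x)$. Let $E(h,l,x)$ be the supremum of $|\partial_T^i\pi_T|$ over $i\in\{0,1,2\}$ and $T\in[\sigma_b^2/2,5\sigma_b^2]$.

For $R\le1$, differentiate the sine series. Each term is at most $C(j/R)^Ce^{-cj^2/R^2}$, and $|x|\le1$. So $E\le C$.

For $R\ge1$, the first series gives

$$\varphi_T(x)\,\pi_T=\sum_j\big[4j^2\varphi_T''(x+2jR)-4j(j-1)\varphi_T''(x-2h+2jR)\big].$$

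Since $|x|\le R$ and $-2R\le x-2h\le0$, every argument with a nonzero coefficient has modulus between $|j|R$ and $4|j|R$. Therefore

$$E\le C\sum_{j\ge1}j^2(jR)^6e^{-c(j^2R^2-x^2)}\le CR^6e^{-c(R-|x|)^2}.$$

The region where $h-l\in dR$ has area at most $R\,dR$. Hence $\iint E\,dh\,dl\le C(1+|x|)^7$.

We finish with the argument of Glaeser (1963). Fix $T\in[\sigma_b^2,4\sigma_b^2]$ and $0<s\le\sigma_b^2/2$. Taylor's formula and $\pi_{T\pm s}\ge0$ give $|\partial_T\pi_T|\le\pi_T/s+Es/2$. Take $s=\frac12\sigma_b^2\sqrt{\pi_T/E}$, or let $s\downarrow0$ if $\pi_T=0$. This yields $|\partial_T\pi_T|\le C\sqrt{\pi_TE}$. So $T\mapsto\sqrt{\pi_T}$ is $C\sqrt E$-Lipschitz, and integrating proves the lemma. □

Let $\omega_j=(r_j,H_j-O_j,L_j-O_j)$, and let $\omega$ collect these vectors over the window. The normalized window is a function of $\omega$ that is invariant under $\omega\mapsto\varrho\omega$ for $\varrho>0$.

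For $\varrho\in[1,2]$, let $P_\varrho$ be the law of $\varrho\omega$. If the $2\tau$ return coordinates have law $N(\bar\mu,\Sigma)$ under $P_1$, they have law $N(\varrho\bar\mu,\varrho^2\Sigma)$ under $P_\varrho$. The divergence of the latter from the former is

$$\tau(\varrho^2-1-2\log\varrho)+\tfrac12(\varrho-1)^2\bar\mu^\top\Sigma^{-1}\bar\mu\le C\tau(\varrho-1)^2 .$$

Under $P_\varrho$, the high-low pairs are conditionally independent given the returns, with densities $\pi_{\varrho^2\sigma_b^2}$. Apply Pinsker's inequality to the returns. To the conditional laws, apply Lemma A.1 and the subadditivity of squared Hellinger distance, and average over the returns. Together these give

$$\mathrm{TV}(P_1,P_\varrho)\le C\sqrt\tau\,(\varrho-1).$$

Put $\varsigma(\omega)=\theta^\top\mathbf r_t$ and $p_0=\mathbb P(1\le|\varsigma|\le2)$. Then $p_0>0$, and it does not depend on $\tau$. Choose $\varrho=1+c/\sqrt\tau$ so that the total variation distance is at most $p_0/2$. Whenever $1\le|\varsigma|\le2$,

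$$|\Phi(\alpha+\varrho\varsigma)-\Phi(\alpha+\varsigma)|\ge(\varrho-1)\,\varphi(|\alpha|+4)=:2\epsilon .$$

Let $A=\{\omega:|S(f(\omega))-\Phi(\alpha+\varsigma(\omega))|\ge\epsilon\}$. Because $f(\varrho\omega)=f(\omega)$, at least one of $\omega$ and $\varrho\omega$ lies in $A$ whenever $1\le|\varsigma(\omega)|\le2$. Hence

$$p_0\le P_1(A)+P_\varrho(A)\le2P_1(A)+p_0/2 .$$

By (2), $\mathcal R(f)\ge2\epsilon^2P_1(A)\ge\epsilon^2p_0/2\ge c/\tau$. □

### A.5 Proof of Thm 4.3(3)

*Freezing the normalization.* The density $\pi_{\sigma_b^2}$ is jointly continuous in $(h,l,x)$ and positive somewhere. So it is bounded below as $\omega_t$ ranges over some closed cube $Q\subset\mathbb R^4$ of positive volume. Choose $J$ such that all prices of bar $t$ lie within $J$ of $C_{t-1}$ when $\omega_t\in Q$. Define

$$A=\Big\{H_{t-1}\ge C_{t-1}+J,\quad L_{t-1}\le C_{t-1}-J,\quad\max_{1\le i\le p}|r_{t-i}|\le1\Big\}\in\mathcal G_{t-1}.$$

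The returns and the bridge have full support, so $\mathbb P(A)>0$. This probability does not depend on $m$ or $\tau$.

Fix a past in $A$. The conditional density of $\omega_t$ is at least $c$ on $Q$. As $\omega_t$ varies in $Q$, the extremes of the window do not change. Thus $h_{\tau-1}$ is fixed and $\tilde x_\tau$ is affine in $\omega_t$.

Vary one coordinate of $r_t$ whose coefficient in $\theta_0$ is nonzero, and fix the other three coordinates of $\omega_t$. Then $z_t$ runs through an interval of fixed length inside a fixed compact set. Along it, the output is piecewise affine in $z_t$ with at most $m$ breakpoints, or at most $3m+2$ after clipping. Let $\mathsf e(z)$ be the output minus $\psi(z)$. By (2) and the boundedness of $z$, we have $K_t\ge c\min(1,\mathsf e^2)$ on this interval.

*Counting pieces.* The function $\psi$ is real analytic, and it is not affine because $\psi(z)\sim z^2/2$ as $z\to\infty$. So $\psi''$ has finitely many zeros in the compact set. Our interval therefore contains a subinterval of length $c$ on which $|\psi''|\ge c$.

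Divide this subinterval into $6m+4$ pieces of equal length $3s$, where $s\asymp1/m$. The output is affine on at least half of them. For $z$ in the first third of such a piece,

$$|\mathsf e(z)-2\mathsf e(z+s)+\mathsf e(z+2s)|\ge cs^2 ,$$

so one of the three errors has modulus at least $cs^2/4$. The integral of $\min(1,\mathsf e^2)$ over the piece is thus at least $cs^5$. Summing over pieces gives at least $cm^{-4}$. Integrating over the other three coordinates and over $A$ completes the proof. □

### A.6 Proof of Thm 4.7

**Lemma A.2.** *Let $M\ge1$ and $\zeta=1/(M+1)$. For any fixed $f$,*

$$\mathbb E\big[e^{-\zeta u_t(f)}\mid\mathcal G_t\big]\le\exp\Big(-\frac{\zeta}{2e}\big(K_t([f]_M)-e^{-M}\big)\Big).$$

*Proof.* All expectations here are conditional on $\mathcal G_t$. Write $u=u_t(f)$ and $\bar u=\min(u,1/\zeta)$. Since $e^{-u}$ is a likelihood ratio, $\mathbb Ee^{-u}=1$. Define

$$\chi(s)=\frac{1-e^{-\zeta s}}{\zeta}+e^{-s}-1,\qquad\chi_0(s)=s+e^{-s}-1 .$$

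Both functions vanish at $0$, and $\chi'(s)=e^{-\zeta s}-e^{-s}$. Convexity of the exponential gives

- $\chi'(s)\ge e^{-1}(1-\zeta)\chi_0'(s)$ for $0\le s\le1/\zeta$;
- $-\chi'(s)\ge(1-\zeta)(-\chi_0'(s))$ for $s\le0$.

Also, $\chi$ increases on $[0,\infty)$ and $\zeta\le1/2$. Hence $\chi(u)\ge\chi_0(\bar u)/(2e)$. Using $\mathbb Ee^{-\bar u}\ge1$, we obtain

$$1-\mathbb Ee^{-\zeta u}=\zeta\,\mathbb E\chi(u)\ge\frac{\zeta}{2e}\,\mathbb E\bar u .$$

After clipping, each label has predicted probability at least $e^{-(M+1)}$, and at least $S(M)$ times its unclipped value. Thus $u_t([f]_M)\le\bar u+e^{-M}$, which gives $\mathbb E\bar u\ge K_t([f]_M)-e^{-M}$. The inequality $1-s\le e^{-s}$ finishes the proof. □

*A net.* For inputs in $[0,1]^{4\tau}$, every network in $\mathcal F$ has $|h_j|\le2\bar Bb_\tau$. If each parameter block moves by at most $\epsilon$ in its norm, then

$$|h_j-h_j'|\le B_W|h_{j-1}-h_{j-1}'|+\epsilon(2\bar Bb_\tau+3).$$

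The output therefore moves by at most $C\bar B^2b_\tau^2\epsilon$. There are at most $8m^2$ parameters. The volume bound for balls gives a $1/n$-net $\mathcal N$ of $\mathcal F$ in supremum norm with $\log|\mathcal N|\le Cm^2\log(n\bar Bb_\tau)$. Set $\mathsf x=\log(4n|\mathcal N|/\delta)$.

*The noise.* By Lemma A.2, the exponentials of the partial sums of $\frac{\zeta}{2e}(K_t([f]_M)-e^{-M})-\zeta u_t(f)$ form a supermartingale. Use Markov's inequality, a union bound, and $ne^{-M}\le1$. With probability at least $1-\delta/2$, every $f\in\mathcal N$ satisfies

$$\sum_{t=1}^nK_t([f]_M)\le1+2e\,n\widehat{\mathcal R}(f)+2e(M+1)\mathsf x.\tag{9}$$

*The lower tail.* Choose $a=\tau+\lceil C\log(n/\delta)\rceil$ so that $n\beta(a-\tau+1)\le\delta/4$. We claim that, with probability at least $1-\delta/2$, every $f\in\mathcal N$ satisfies

$$\sum_{t=1}^nK_t([f]_M)\ge\frac n4\mathcal R([f]_M)-a(M+1)\mathsf x.\tag{10}$$

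Each summand lies in $[0,M+1]$ and depends only on the returns and bridges in its window. If $a>n$, the right side of (10) is negative and there is nothing to prove.

Otherwise put $N=\lfloor n/a\rfloor$. For each $1\le i\le a$, consider the windows ending at $i,i+a,\dots,i+(N-1)a$. Their joint law is within $N\beta(a-\tau+1)$ of the product law in total variation (Yu, 1994). Under the product law, Chernoff's bound and $e^{-s}\le1-s/2$ on $[0,1]$ show that their sum is at least $N\mathcal R([f]_M)/2-(M+1)\mathsf x$, except with probability $e^{-\mathsf x}$.

Take a union bound over $\mathcal N$ under the product law, transfer to the true law, and take a union bound over $i$. The total failure probability is at most $\delta/2$. Summing over $i$ and using $aN\ge n/2$ proves (10).

Combining (9) and (10) proves the theorem on $\mathcal N$. The loss and the clipping map are 1-Lipschitz in the score, so passing to $\mathcal F$ costs at most $C/n$. □

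### A.7 Proof of Thm 4.8

By Lemma 4.4, the gain $\hat\gamma=d_1/\bar R_1$ satisfies the hypothesis of Prop 4.6. Write $f_\vartheta=f_{\vartheta,\hat\gamma}$ and $s=|\hat\vartheta-\vartheta^*|\le2D$. Define

$$\Xi(\vartheta)=\frac1n\sum_{t=1}^n(Y_t-\eta_t)(f_\vartheta-f_{\vartheta^*})(\widetilde X_t).$$

The ERM property, (2) and (3) give

$$\frac1n\sum_tK_t(f_{\hat\vartheta})\le\frac1{8n}\sum_t\Delta_t^2+\Xi(\hat\vartheta).\tag{11}$$

*Curvature.* By (2), the bound $S'\le1/4$ and the mean value theorem,

$$K_t(f_\vartheta)\ge\big(\Phi(\vartheta^\top x_t)-\eta_t\big)^2-\frac{\Delta_t^2}8\ge\varphi(D|x_t|)^2\big((\vartheta-\vartheta^*)^\top x_t\big)^2-\frac{\Delta_t^2}8 .$$

Let $\hat Q=n^{-1}\sum_t\varphi(D|x_t|)^2x_tx_t^\top$. Since $\mathbf r_t$ is nondegenerate, $\mathbb E\hat Q\succeq cI$. The map $x\mapsto\varphi(D|x|)^2xx^\top$ is globally Lipschitz, and each return occurs in at most $p$ summands. So each entry of $\hat Q$ is a $Cn^{-1/2}$-Lipschitz function of the returns. By (G), $Z_1:=\sqrt n\,\|\hat Q-\mathbb E\hat Q\|_2=O_*(1)$. Now (11) yields

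$$cs^2\le\frac{2DZ_1s}{\sqrt n}+\frac1{4n}\sum_t\Delta_t^2+|\Xi(\hat\vartheta)|.\tag{12}$$

*Fluctuation.* Since $\hat\gamma$ is $\mathcal G_1$-measurable, the summands of $\Xi(\vartheta)$ are martingale differences. By (B) and Prop 4.6,

$$\Xi(\vartheta)-\Xi(\vartheta')=O_*(|\vartheta-\vartheta'|/\sqrt n),\qquad\Xi(\vartheta^*)=0 .$$

Let $\Omega(\varrho)$ be the supremum of $|\Xi|$ over $\{\vartheta\in\Theta:|\vartheta-\vartheta^*|\le\varrho\}$. This set has $2^{-i}\varrho$-nets of size at most $(C2^i)^{2p+1}$, and $\Xi$ is continuous. Chaining along these nets gives, for $\nu\ge4p+2$,

$$\|\Omega(\varrho)\|_{L^\nu}\le\frac{C\nu^C\varrho}{\sqrt n}\sum_{i\ge0}2^{-i}(C2^i)^{(2p+1)/\nu}\le\frac{C\nu^C\varrho}{\sqrt n}.$$

Hence $Z_2:=\sum_{i\ge0}2^{-3i/2}\,n\,\Omega(2^i/\sqrt n)=O_*(1)$. Taking the least $i\ge0$ with $2^i\ge\sqrt n\,s$ gives

$$|\Xi(\hat\vartheta)|\le Z_2\big(n^{-1}+3n^{-1/4}s^{3/2}\big).$$

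Insert this in (12), and absorb the terms in $s$ and $s^{3/2}$ by Young's inequality. We obtain

$$s^2\le\frac Cn\sum_t\Delta_t^2+\frac{C(Z_1^2+Z_2+Z_2^4)}{n}=O_*(m^{-4}+\tau^{-1}+n^{-1}).\qquad\square$$

### A.8 Proof of Thm 4.9 and Cor 4.10

*Part 1.* Put $\epsilon=m^{-2}+\tau^{-1/2}$. By (2), (3), (8) and (B), we have $\widehat{\mathcal R}(f^\circ)=O_*(\epsilon^2+\epsilon/\sqrt n)$. By (T) and Young's inequality, with probability at least $1-\delta/2$,

$$\widehat{\mathcal R}(\hat f)\le\widehat{\mathcal R}(f^\circ)\le C\log^C(e/\delta)\,\epsilon^2+1/n .$$

Now apply Thm 4.7 with $\delta/2$.

*Part 2.* Let primes denote an independent test window. Prop 4.6 applies to it with $\gamma=\hat\gamma$, so

$$|\hat f_{\rm tied}(\widetilde X')-\psi(z')|\le\Delta'+C|x'|^2\,|\hat\vartheta-\vartheta^*| .$$

Square this, apply (2) and Thm 4.8, and take the conditional expectation given the training data. The result is $\mathcal R(\hat f_{\rm tied})=O_*(m^{-4}+\tau^{-1}+n^{-1})$, which gives both claims.

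*Part 3.* This follows from parts 2 and 3 of Thm 4.3.

*The corollary.* We use the standard margin argument (Audibert & Tsybakov, 2007). If $\theta\ne0$, then $z_t$ is a nondegenerate Gaussian, so $\mathbb P(|\eta_t-\frac12|\le s)\le Cs$ for all $s>0$. A disagreement with the Bayes classifier costs $2|\eta_t-\frac12|$, and it requires $|\eta_t-\frac12|\le|S(f)-\eta_t|$. Splitting according to whether $|\eta_t-\frac12|\le s$ and using (2) gives

$$\mathcal R^{01}(f)\le Cs^2+\frac2s\,\mathbb E(S(f)-\eta_t)^2\le Cs^2+\frac{\mathcal R(f)}s .$$

Take $s=\mathcal R(f)^{1/3}$. The table follows by substitution in Thm 4.9, since $b_\tau=\tau$ when $B_W=1$. □

### A.9 The Normalization Term in (1)

In our notation, the quantity in Anonymous (2026) is $\Gamma_\tau=\sigma\,|1-d_0/d_t|\,|\theta^\top\mathbf r_t|$. Suppose $\boldsymbol\mu=0$ and $\theta\ne0$.

The close-to-close returns are centered and have positive long-run variance. The largest bar height in the window is $o_P(\sqrt\tau)$. By the invariance principle for linear processes, $d_t/\sqrt\tau$ therefore converges in law to a positive multiple of the range of Brownian motion on $[0,1]$, which has no atoms.

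It follows that, for a small $c$ and all large $\tau$, each of the events $\{|1-d_0/d_t|\ge c\}$ and $\{|\theta^\top\mathbf r_t|\ge c\}$ has probability at least $3/4$. Hence $\liminf_\tau\mathbb E\Gamma_\tau^2>0$. For each fixed $\tau$, the range $d_t$ is not constant and $\theta^\top\mathbf r_t\ne0$ almost surely, so $\mathbb E\Gamma_\tau^2>0$. Thus $\inf_\tau\mathbb E\Gamma_\tau^2>0$. □
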